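# Minimax Rates and Constants for Learning a Network from Shuffled Noisy Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ noisy copies of an arbitrary $n$-vertex network, each with independently shuffled vertex labels, we ask how accurately the network can be learned up to relabeling. For fixed edge error rates, we determine the minimax squared error. Below an explicit multiple of $\log n$ samples, it is asymptotically the same as with labeled data. Above that multiple, it stalls at order $n\log n$. For $\omega(\log n)\le m\le \exp(o(n))$ it equals $(1+o(1))\,n\log n/K$, where $K$ is the smaller of the two Kullback–Leibler divergences of the edge noise. It follows that aligning and averaging the sample is rate-optimal, and that no method improves on its order without exponentially many samples.

## 1 Introduction

In many data sets each observation is a whole graph, such as a brain scan, a molecule or an anonymized social network. A basic learning task is to extract from such a sample the template graph that its members share. When the vertices carry common labels, one averages the adjacency matrices, and the error decays exponentially in the sample size.

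Without common labels, the usual remedy is graph matching: one searches for relabelings that make the graphs agree, and then averages. This leads to the Fréchet mean of unlabeled networks [12, 14]. Such means can be inconsistent estimators of a template [9]. The theory of estimation under group actions offers consistent moment methods instead [3, 4], mostly analyzed in fixed dimension as the noise grows. Whether the bias of alignment can be removed from large networks at feasible sample sizes is a separate question.

Most of the theory for large networks concerns random templates, for which sharp alignment thresholds and converse bounds are available [1, 19]. As in [2], we make no assumption about the template, which we call the *background* graph.

**Definition 1.** Fix $0\le a<b\le1$ with $(a,b)\ne(0,1)$. A *noisy copy* of a bit $x$ is a Bernoulli$(a+(b-a)x)$ variable. A noisy copy of a graph applies this noise independently to every vertex pair. A *shuffled copy* of $G$ is a noisy copy of $\pi G$, where $\pi$ is a hidden, uniformly random vertex permutation. Its law is denoted by $P_G$.

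**Remark 1.** Taking $a=1-b$ gives symmetric edge flips, and taking $a=0$ gives edge deletions.

### 1.1 Learning from shuffled networks

Josephs, Li and Kolaczyk [13] proposed to recover $G$ in this model by aligning, averaging and thresholding. They proved recovery for Erdős–Rényi backgrounds at low noise, and asked what happens for inhomogeneous backgrounds. McGregor and Sengupta [15] showed that $O(\log n)$ copies recover a uniformly random background at constant noise. They also showed that $\exp(\Omega(n))$ copies are needed to tell one cycle from two half-length cycles under edge deletions.

Those two graphs differ in only four vertex pairs. The accuracy attainable for an arbitrary background was therefore left open. To our knowledge, even an error of $O(1)$ edges from $O(\log n)$ copies had not been excluded.

We determine this accuracy, including its leading constant over almost the whole subexponential range of sample sizes. The upper bound averages over alignments and charges the resulting error to the entropy of one permutation. The lower bound constructs sparse graphs that share almost no edges under any alignment, although their shuffled copies are exponentially close in law.

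**Notation.** Put $N=\binom n2$. Graphs on $[n]$ are identified with their edge sets and with vectors in $\{0,1\}^N$, so $|G|$ counts edges. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\mathrm{TV}$ is total variation distance. We write $D(x\|y)$ for the Kullback–Leibler divergence between Bernoulli laws. Positive constants $c,C$ may depend on $a,b$ and on parameters declared fixed, but never on $n$ or $m$.

## 2 The minimax risk of shuffled network estimation

We observe independent shuffled copies $Y^1,\dots,Y^m$ of $G$, with $a,b$ known. Thus $Y^t$ is a noisy copy of $X^t=\pi_tG$. For a possibly randomized estimator $\widehat A\in[0,1]^N$, define
$$
\ell(\widehat A,G)=\min_\pi\|\widehat A-\pi G\|^2,\qquad
R(n,m)=\inf_{\widehat A}\max_G\mathbb E\,\ell(\widehat A,G).
$$
When $\widehat A$ is a graph, $\ell$ is the edit distance.

Let $r_m$ be the minimax squared error for estimating one bit from $m$ noisy copies. With known labels the minimax risk is $Nr_m$. Since $r_m$ is within constant factors of the optimal testing error, Chernoff's theorem [7] gives $r_m=\exp(-(1+o(1))mI_c)$. Here
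$$
I_c=-\log\inf_{0<s<1}\big(a^sb^{1-s}+(1-a)^s(1-b)^{1-s}\big).
$$
The cost of shuffling is governed by a different constant,
$$
K=\min\{D(b\|a),\,D(a\|b)\}\in(0,\infty).
$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$.*

i. *(Few samples) If $1\le m\le(1-\varepsilon)\log n/I_c$, then $R(n,m)=(1+o(1))Nr_m$.*

ii. *(Plateau) If $(1+\varepsilon)\log n/I_c\le m\le \exp(n)$, then $R(n,m)=\Theta(n\log n)$.*

iii. *(Height of the plateau) If $m=\omega(\log n)$ and $\log m=o(n)$, then*
$$
R(n,m)=(1+o(1))\,\frac{n\log n}{K}.
$$

Theorem 1 follows from the bounds of Section 3; see Appendix 7.9.

**Remark 2.** If the estimator must output a graph, all our lower bounds remain valid and the upper bounds on the risk at most double (Appendix 7.1). The minimax edit distance in case ii is therefore also $\Theta(n\log n)$.

**Remark 3.** The length of the plateau is optimal up to a logarithmic factor in the exponent. De, Saks and Tang [8] learn any distribution supported on $k$ strings in $\{0,1\}^N$ to pointwise accuracy $\delta$ from $\mathrm{poly}(k,N,1/\delta)$ samples with constant flip noise. After adding noise to make our channel symmetric, this applies with $k=n!$ and $\delta=1/(3\cdot n!)$. Hence $\exp(O(n\log n))$ copies identify $G$.

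## 3 The reach and the limits of averaging

### 3.1 When shuffling is free

Our upper bounds on $R$ estimate one of the relabeled graphs $X^t$ by its posterior mean. This is an average of candidate graphs over all alignments, weighted by how well they fit the data. The next lemma, proven in Appendix 7.2, bounds its error by mutual information.

**Lemma 1.** *Let $X$ be a random graph and let $W,\Pi$ be finite random variables. Let $Y$ be a noisy copy of $X$, with noise independent of $(X,W,\Pi)$. Then $\rho=\mathbb E\|X-\mathbb E[X\mid Y,W]\|^2$ satisfies*
$$
\rho\le I(X;Y\mid W)/K, \tag{1}
$$
$$
\rho\le\sum_e\mathbb E\operatorname{Var}(X_e\mid Y_e,W,\Pi)+C\,I(\Pi;Y\mid W). \tag{2}
$$

Inequality (1) is a binary counterpart of the Gaussian relations between information and estimation error [10, 11]. Inequality (2) lets us compare shuffled data with labeled data.

**Theorem 2.** *For all $1\le j\le m$ and $0<\lambda\le1$,*
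$$
\Big(1-\frac\lambda2\Big)Nr_m-\frac{\log n!}{\lambda}\ \le\ R(n,m)\ \le\ Nr_j+\frac{Cm\log n!}{m-j+1}.
$$

The proof is in Appendix 7.3.

### 3.2 What aligning achieves

Write $\mathsf p(y\mid x)$ for the probability that a noisy copy of the graph $x$ equals $y$. Consider
$$
\widehat G\in\operatorname*{argmax}_H\ \prod_{t=1}^m\max_\pi \mathsf p(Y^t\mid\pi H).
$$
Given the maximizing alignments, $\widehat G$ thresholds the average of the aligned sample. For symmetric flips, it is the sample Fréchet mean among graphs.

**Proposition 1.** *Let $B=-\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)$. If $m\ge10\log n/B$, then for every $G$,*
$$
\mathbb P\big(\ell(\widehat G,G)>2\log(n!)/B\big)\le n^{-3}.
$$

Once $G$ has been located this accurately, little entropy remains in its isomorphism class. Nearly all the information in a further copy then concerns its permutation, and (1) yields the sharp constant.

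**Theorem 3.** *If $m\ge2\lceil10\log n/B\rceil$, then*
$$
R(n,m)\le\frac{\log n!}{K}+\frac{Cn\log^2n}{m}.
$$

Both results are proven in Appendix 7.4.

### 3.3 What no estimator achieves

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $2\le m\le n^{cn}$,*
$$
R(n,m)\ge\min\Big\{\frac{1-\varepsilon}{K},\ \frac{cn}{\log m}\Big\}\,n\log n.
$$

Complementing all graphs replaces $(a,b)$ by $(1-b,1-a)$ and exchanges the two divergences. For this lower bound we may therefore assume that $K=D(b\|a)$, which forces $a>0$. Set
$$
\chi=\frac{(b-a)^2}{a(1-a)},\qquad \eta=\frac1{8\log(1+\chi)}.
$$
The proof, in Appendix 7.7, has two ingredients. The first is a criterion for indistinguishability.

**Proposition 2.** *Fix $\varepsilon,\theta\in(0,1)$. Let $\Delta,k$ be positive integers with $\Delta\le(2-\varepsilon)\log n/K$ and $n/\log^2n\le k\le n/\Delta$. Suppose that:*

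- *(A) $G$ and $H$ have maximum degree at most $\Delta$;*
- *(B) in both graphs, every set $U$ of at most $\theta n$ vertices spans at most $\eta|U|\log n$ edges;*
- *(C) every graph with at most $k$ vertices, none isolated, has equally many copies as a subgraph of $G$ and of $H$.*

*Then $\mathrm{TV}(P_G,P_H)\le n^{-ck}$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $a,b,\varepsilon,\theta$.*

Its proof (Appendix 7.5) combines moment matching, as in [4], with the truncated second moment method used for planted structures [16, 19]. Truncation is what produces the constant $K$, and it has to be done without spoiling the matched moments.

The second ingredient supplies graphs that meet the criterion and are far apart.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and an integer $h\ge2$. There are an integer $d$ and constants $\theta,c_0\in(0,1)$ with the following property. For all large $n$ and every positive multiple $\Delta\le(2-\varepsilon)\log n/K$ of $d^2$, there are graphs $G_1,\dots,G_h$ such that:*

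i. *each pair satisfies the hypotheses of Proposition 2 with some $k\ge c_0n/\Delta$;*

ii. *all have the same number $E=(1-o(1))n\Delta/2$ of edges;*

iii. *$|G_i\cap\pi G_j|\le\varepsilon E$ for all $i\ne j$ and all $\pi$.*

The construction (Appendix 7.6) encodes linear equations in a graph, following Cai, Fürer and Immerman [6]. O'Donnell, Wright, Wu and Zhou [17] gave a robust version in which the graphs differ in a small constant fraction of their edges. The sharp constant requires them to differ in almost all their edges.

## 4 Telling two backgrounds apart

The same tools give a sharp threshold in edit distance for deciding which of two known backgrounds produced a sample; see Appendix 7.8.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and let $n$ be large.*

i. *If $\ell(G,H)\ge(2+\varepsilon)n\log n/K$, then $n^2$ shuffled copies distinguish $G$ from $H$ with error probability $o(1)$.*

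ii. *There are $G,H$ with $\ell(G,H)\ge(2-\varepsilon)n\log n/K$ and $\mathrm{TV}(P_G,P_H)\le\exp(-cn)$. Distinguishing them requires $\exp(\Omega(n))$ copies.*

## 5 Examples

For symmetric flips with probability $q<1/2$, we have $K=(1-2q)\log\frac{1-q}{q}$ and $I_c=-\log(2\sqrt{q(1-q)})$. For deletions with probability $q$, we have $K=I_c=\log(1/q)$. Theorem 1 gives the following asymptotic values.

| Noise | Sample size where the plateau begins | Risk in case iii |
|---|---|---|
| Flips, $q=0.1$ | $1.96\log n$ | $0.57\,n\log n$ |
| Flips, $q=0.25$ | $6.95\log n$ | $1.82\,n\log n$ |
| Deletions, $q=0.5$ | $1.44\log n$ | $1.44\,n\log n$ |

## 6 Conclusion and discussion

In the worst case, $\log^2 n$ shuffled copies of a network are asymptotically as useful as $\exp(n/\log n)$ copies. The error of order $n\log n$ in the guarantee for aligning and averaging is thus unavoidable throughout this range, for moment and likelihood methods as well. This contrasts with random backgrounds [15], and with random signals under cyclic shifts at high signal-to-noise ratio [18], where the hidden group elements do not change the order of the sample complexity.

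Several questions remain. We have not found the leading constant on the part of the plateau where $m=\Theta(\log n)$. For graph-valued estimators we know the constant only within a factor of two. We have no upper bound matching Theorem 4 when $\log m$ lies strictly between the orders $n$ and $n\log n$. Finally, our results are statistical, and we do not claim polynomial running time for any of the estimators.

## 7 Appendix

### 7.1 Notation and a Bayesian reduction

Fix an order on the vertex pairs $e$, and write $Y_{<e}$ for the coordinates preceding $e$. Write $Y^{<t}=(Y^1,\dots,Y^{t-1})$, and let $\mathsf H$ denote entropy. For an edge set $F$, let $v(F)$ be its number of non-isolated vertices.

By the minimax theorem for finite parameter sets, $R(n,m)$ is the largest Bayes risk over priors on $G$. Also $\ell(\widehat A,G)\le\|\widehat A-X^t\|^2$. To bound $R$ from above, it therefore suffices to find, for each prior, some $t\le m$ for which
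$$
\rho_t=\mathbb E\|X^t-\mathbb E[X^t\mid Y^{\le t}]\|^2
$$
is small. A graph drawn from the posterior of $X^t$ has expected squared distance $2\rho_t$ from $X^t$. This gives Remark 2.

### 7.2 Proof of Lemma 1

We first show that a bit $x\sim\mathrm{Bernoulli}(p)$ and its noisy copy $y$ satisfy
$$
K\,\mathbb E\operatorname{Var}(x\mid y)\le I(x;y). \tag{3}
$$
By continuity we may assume $0<a<b<1$. Put $u=a+p(b-a)$. Bayes' rule gives
$$
\mathbb E\operatorname{Var}(x\mid y)=p(1-p)\frac{A(u)}{u(1-u)},\qquad A(u)=ab(1-u)+(1-a)(1-b)u.
$$
The function $A$ is affine, with $A(a)=a(1-a)$ and $A(b)=b(1-b)$.

With $\phi(z)=z\log z+(1-z)\log(1-z)$, we have $I(x;y)=p\phi(b)+(1-p)\phi(a)-\phi(u)$. Now use the identities
$$
z\log z=\int_0^\infty\Big(\frac z{1+s}-1+\frac s{z+s}\Big)ds,
$$
$$
\frac p{b+s}+\frac{1-p}{a+s}-\frac1{u+s}=\frac{p(1-p)(b-a)^2}{(a+s)(b+s)(u+s)}.
$$
They give $I(x;y)=p(1-p)\Psi(u)$, where
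$$
\Psi(u)=(b-a)^2\int_0^\infty\Big[\frac{s}{(a+s)(b+s)(u+s)}+\frac{s}{(1-a+s)(1-b+s)(1-u+s)}\Big]ds.
$$
Letting $p\to0$ and $p\to1$ shows that $\Psi(a)=D(b\|a)$ and $\Psi(b)=D(a\|b)$.

The function
$$
\frac{u(1-u)}{u+s}=1+s-u-\frac{s(1+s)}{u+s}
$$
is concave in $u$, and so is its reflection under $u\mapsto1-u$. Hence $u(1-u)\Psi(u)-KA(u)$ is concave on $[a,b]$. It is nonnegative at both endpoints, and therefore everywhere on $[a,b]$. This proves (3).

Given $(W,Y_{<e})$, the bit $Y_e$ is a noisy copy of $X_e$. The chain rule and (3) yield
$$
I(X;Y\mid W)\ge\sum_eI(X_e;Y_e\mid W,Y_{<e})\ge K\sum_e\mathbb E\operatorname{Var}(X_e\mid W,Y_{\le e})\ge K\rho,
$$
which is (1).

For (2), put $p_e=\mathbb E[X_e\mid W,Y_{<e}]$ and $p'_e=\mathbb E[X_e\mid W,\Pi,Y_{<e}]$. Observing $Y_e$ updates both by the same map, namely
$$
p\mapsto\frac{pb}{a+p(b-a)}\qquad\text{or}\qquad p\mapsto\frac{p(1-b)}{1-a-p(b-a)}.
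$$
Each map is Lipschitz with a constant depending only on $a,b$. (The first is constant if $a=0$, and the second is constant if $b=1$.) By orthogonality of conditional expectations,
$$
\mathbb E\operatorname{Var}(X_e\mid W,Y_{\le e})\le\mathbb E\operatorname{Var}(X_e\mid W,\Pi,Y_{\le e})+C\,\mathbb E(p_e-p'_e)^2.
$$
The first term on the right is at most $\mathbb E\operatorname{Var}(X_e\mid Y_e,W,\Pi)$. Pinsker's inequality gives
$$
2(b-a)^2\,\mathbb E(p_e-p_e')^2\le I(\Pi;Y_e\mid W,Y_{<e}).
$$
Summing over $e$ proves (2). ∎

### 7.3 Proof of Theorem 2

*Upper bound.* Fix a prior and apply (2) with $X=X^t$, $W=Y^{<t}$ and $\Pi=(\pi_1,\dots,\pi_m)$. From $(Y^t_e,W,\Pi)$ one can read off $t$ independent noisy copies of $X^t_e$. Hence
$$
\rho_t\le Nr_t+C\,I(\Pi;Y^t\mid Y^{<t}).
$$
The information terms sum to at most $\mathsf H(\Pi)=m\log n!$. For some $t\in\{j,\dots,m\}$ the term is therefore at most $m\log n!/(m-j+1)$. Since $r_t\le r_j$, the bound follows.

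*Lower bound.* Draw the bits $G_e$ independently from the least favorable prior for $r_m$, and reveal all the permutations. Given the data, the bits remain independent. Their total posterior variance $V$ has mean $Nr_m$.

Condition on the data and on $\widehat A$. For each $\pi$, the variable $Z_\pi=\|\widehat A-\pi G\|^2$ is a sum of independent $[0,1]$-valued variables and has mean at least $V$. Thus $\mathbb E\exp(-\lambda Z_\pi)\le\exp(-(\lambda-\lambda^2/2)V)$. Jensen's inequality gives
$$
\mathbb E\min_\pi Z_\pi\ge-\frac1\lambda\log\sum_\pi\mathbb E\exp(-\lambda Z_\pi)\ge\Big(1-\frac\lambda2\Big)V-\frac{\log n!}\lambda.
$$
Taking expectations finishes the proof. ∎

### 7.4 Proofs of Proposition 1 and Theorem 3

Let $j_0=2\log(n!)/B$, and fix $H$ with $\ell(H,G)=j>j_0$. Every $\pi H$ differs from $X^t$ in at least $j$ pairs, so
$$
\mathbb E\sqrt{\mathsf p(Y^t\mid\pi H)/\mathsf p(Y^t\mid X^t)}\le\exp(-Bj).
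$$
If $\widehat G$ is isomorphic to $H$, then $\prod_t\max_\pi\mathsf p(Y^t\mid\pi H)\ge\prod_t\mathsf p(Y^t\mid X^t)$. Taking square roots and applying Markov's inequality bounds the probability of this event by
$$
\big(n!\exp(-Bj)\big)^m\le\exp(-mBj/2)\le n^{-5j}.
$$
At most $N^j$ isomorphism classes lie at distance $j$ from $G$. Since $\sum_{j\ge1}N^jn^{-5j}\le n^{-3}$, Proposition 1 follows.

For Theorem 3, fix a prior, let $[G]$ be the isomorphism class of $G$, and put $m_1=\lceil10\log n/B\rceil$. Compute $\widehat G$ from the first $m_1$ copies. At most $(N+1)^{j_0}$ classes lie within distance $j_0$ of it. Conditioning on whether $[G]$ is among them gives
$$
\mathsf H([G]\mid Y^{\le m_1})\le\log2+j_0\log(N+1)+n^{-3}N\log2\le Cn\log^2n.
$$
By the chain rule, some $t\in\{m_1+1,\dots,m\}$ satisfies $I([G];Y^t\mid Y^{<t})\le2Cn\log^2n/m$. Given $[G]$, the graph $X^t$ takes at most $n!$ values. Therefore
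$$
I(X^t;Y^t\mid Y^{<t})\le\log n!+2Cn\log^2n/m.
$$
Now apply (1) with $W=Y^{<t}$. ∎

### 7.5 Proof of Proposition 2

Let $Q$ be the law of a noisy copy of the empty graph. Let $L_e$ be the likelihood ratio of Bernoulli$(b)$ to Bernoulli$(a)$, evaluated at $Y_e$. For an edge set $F$ and a uniform permutation $\pi$, put
$$
L_F=\prod_{e\in F}L_e,\qquad Z_F=\prod_{e\in F}(L_e-1),\qquad w_F=\mathbb P(F\subseteq\pi G).
$$
The $Z_F$ are orthogonal under $Q$, with $\mathbb E_QZ_F^2=\chi^{|F|}$. Define
$$
L=\frac{dP_G}{dQ}=\mathbb E_\pi L_{\pi G}=\sum_Fw_FZ_F,\qquad L^\circ=\sum_{v(F)\le k}w_FZ_F.
$$
By (C), the graphs $G$ and $H$ give the same function $L^\circ$. It therefore suffices to show that $\mathbb E_Q|L-L^\circ|\le n^{-ck}$. All asymptotic estimates below are uniform under the hypotheses.

**Step 1: forests and overlaps.** A forest $T$ with $v=v(T)$ has at most $n^{v-|T|}\Delta^{|T|}$ embeddings in $G$. Since $n(n-1)\cdots(n-v+1)\ge(n/3)^v$,
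$$
w_T\le(3\Delta)^vn^{-|T|}. \tag{4}
$$
A forest in $G$ can be specified by giving each vertex a parent or none. Hence $G$ contains at most $(\Delta+1)^n$ forests, and at most $\binom nv(\Delta+1)^v$ with $v(T)=v$.

We claim that the family $\mathcal J=\{G\cap\pi G:\pi\}$ has size $n^{o(n)}$. Put $g=\sqrt{\log n}$ and consider $J=G\cap\pi G$.

- The components of $J$ with at most $g$ vertices contain at most $ng$ of the $O(n\log n)$ edges of $G$. Their union has $\exp(O(ng\log\log n))$ possible values.
- There are at most $n/g$ other components. Their union is determined by a spanning forest and the restriction of $\pi^{-1}$ to its vertices. This restriction embeds the forest in $G$, so there are at most $(\Delta+1)^nn^{n/g}\Delta^n$ possibilities.

Both counts are $n^{o(n)}$, which proves the claim.

Call $J$ *large* if $|J|>\eta\theta n\log n$, and *small* otherwise. In a small $J$, every vertex set $U$ spans at most $\eta|U|\log n$ edges. This follows from (B) if $|U|\le\theta n$, and from smallness otherwise.

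**Step 2: truncation.** Put $\zeta=\varepsilon K/8$ and
$$
\mathcal A=\{L_J\le\exp((K+\zeta)|J|)\text{ for all large }J\in\mathcal J\}.
$$
Under the law $L_G\,dQ$, the variables $\log L_e$ for $e\in G$ are independent, almost surely bounded, and have mean $K$. Hoeffding's inequality and Step 1 give
$$
\delta:=\mathbb E_Q[L_G1_{\mathcal A^c}]\le n^{-\Omega(n)}.
$$
Let $\mathcal A_\pi$ be $\mathcal A$ relabeled by $\pi$, and set $\widetilde L=\mathbb E_\pi[L_{\pi G}1_{\mathcal A_\pi}]$. Then $0\le\widetilde L\le L$ and $\mathbb E_Q(L-\widetilde L)=\delta$.

**Step 3: the second moment.** By symmetry, $\mathbb E_Q\widetilde L^2\le\mathbb E_\pi\mathbb E_Q[L_GL_{\pi G}1_{\mathcal A}]$. The event $\mathcal A$ depends only on coordinates in $G$, so the coordinates in $\pi G\setminus G$ integrate out. With $J=G\cap\pi G$, we obtain
$$
\mathbb E_Q\widetilde L^2\le\mathbb E_\pi\big[(1+\chi)^{|J|};\,J\text{ small}\big]+\mathbb E_\pi\big[\exp((K+\zeta)|J|);\,J\text{ large}\big]. \tag{5}
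$$

We first bound the second term. A component of $J$ with $v$ vertices has at most $\min\{v(v-1),v\Delta\}/2\le(v-1)(\Delta+1)/2$ edges. So $J$ contains a forest with at least $2|J|/(\Delta+1)$ edges. For large $n$ we have $2\log n/(\Delta+1)\ge K+2\zeta$. A union bound using (4) gives
$$
\mathbb P(|J|=j)\le n^{o(n)}\exp(-(K+2\zeta)j).
$$
Summing over $j>\eta\theta n\log n$ shows that the second term of (5) is at most $n^{-\Omega(n)}$.

For the first term, expand $(1+\chi)^{|J|}=\sum_{F\subseteq J}\chi^{|F|}$. The sets with $v(F)\le k$ contribute at most
$$
\sum_{F\subseteq G,\ v(F)\le k}\chi^{|F|}w_F=\sum_{v(F)\le k}\chi^{|F|}w_F^2=\mathbb E_Q(L^\circ)^2.
$$
The first equality follows by averaging over relabelings of $G$.

Assign to each remaining $F$ a spanning forest $T$. Then $v(T)=v(F)=:v>k$ and $|T|\ge v/2$. When $J$ is small, the sets $F\subseteq J$ assigned to a given $T$ have total weight at most $(1+\chi)^{\eta v\log n}=n^{v/8}$. There are none unless $T\subseteq\pi G$. By (4), their contribution is at most
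$$
\sum_{v>k}\binom nv\big(3\Delta(\Delta+1)\big)^vn^{v/8-v/2}\le n^{-k/4}
$$
for large $n$, because $\binom nv\le(3\log^2n)^v$ for $v>k$. In total,
$$
\mathbb E_Q\widetilde L^2\le\mathbb E_Q(L^\circ)^2+n^{-k/4}+n^{-\Omega(n)}. \tag{6}
$$

**Step 4: comparison with $L^\circ$.** Let $M=\max|L_e-1|$. Since $k\Delta\le n$,
$$
\|L^\circ\|_\infty\le\sum_{F\subseteq G,\ v(F)\le k}M^{|F|}\le2^n(1+M)^{k\Delta}=\exp(O(n)).
$$
Orthogonality gives $\mathbb E_Q[LL^\circ]=\mathbb E_Q(L^\circ)^2$. Together with (6), this yields
$$
\begin{aligned}
\mathbb E_Q(\widetilde L-L^\circ)^2
&=\mathbb E_Q\widetilde L^2-\mathbb E_Q(L^\circ)^2+2\,\mathbb E_Q[(L-\widetilde L)L^\circ]\\
&\le n^{-k/4}+n^{-\Omega(n)}+2\delta\exp(O(n))\le n^{-\Omega(k)}.
\end{aligned}
$$
By Cauchy–Schwarz, $\mathbb E_Q|L-L^\circ|\le\delta+n^{-\Omega(k)}\le n^{-ck}$. ∎

### 7.6 Proof of Proposition 3

Choose a prime $p\ge320/\varepsilon$. Then choose $t$ so large that $d=p^{t-1}$ satisfies
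$$
d\ge p^2,\qquad 2d/p^2\ge6\log d+1,\qquad 6p/(dK)\le\eta. \tag{7}
$$
Put $\kappa=1/(288d^3)$, $s=\Delta/d^2$ and $S=sp^t=p\Delta/d$. Let $\nu$ be the largest even integer not exceeding $n/S$. As $S=O(\log n)$, we have $\nu\to\infty$ and $\nu S=(1-o(1))n$, uniformly in $\Delta$.

**Step 1: the base graph.** For large $\nu$ there is a $d$-regular graph $\Gamma$ on $\nu$ vertices such that
$$
\text{every }W\text{ with }1\le|W|\le\kappa\nu\text{ spans fewer than }3|W|/2\text{ edges}. \tag{8}
$$
Indeed, in the pairing model, a given set of $w\le\kappa\nu$ vertices spans at least $j=\lceil3w/2\rceil$ edges with probability at most
$$
\Big(\frac{3(wd)^2}{2j}\Big)^j\Big(\frac2{d\nu}\Big)^j\le\Big(\frac{2wd}\nu\Big)^{3w/2}.
$$
The union bound is at most $\sum_{w\le\kappa\nu}(72d^3w/\nu)^{w/2}$. Each term tends to zero and is at most $2^{-w}$, so the sum tends to zero. For fixed $d$, the pairing is simple with probability bounded away from zero [5]. Hence $\Gamma$ exists.

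By (8), every set of at most $\kappa\nu$ vertices can be ordered so that each vertex has at most two earlier neighbors.

**Step 2: the construction.** There are $d$ vectors in $\mathbb F_p^t$ with first coordinate $1$, and any two are linearly independent. At each vertex $u$ of $\Gamma$, assign them bijectively to the incident edges $e$, and call them $\alpha_{u,e}$.

Replace $u$ by the *fiber* $\{u\}\times\mathbb F_p^t\times[s]$, which has size $S$. For $z\in\mathbb F_p^{E(\Gamma)}$, let $G_z$ join $(u,x,i)$ to $(v,x',i')$ exactly when $e=uv\in\Gamma$ and
$$
\langle\alpha_{u,e},x\rangle+\langle\alpha_{v,e},x'\rangle=z_e. \tag{9}
$$
Add isolated vertices to reach $n$ vertices. Each fiber vertex has degree $dS/p=\Delta$, so $G_z$ has $E=\nu dS^2/(2p)=\nu S\Delta/2$ edges. This gives (A) and ii.

Put $k=\lfloor\kappa\nu\rfloor$. For large $n$ we have $\kappa n/(4\Delta)\le k\le n/\Delta$ and $k\ge n/\log^2n$.

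**Step 3: condition (B).** Put $\theta=\kappa/(2d)$. Suppose that $|U|\le\theta n$ and that $U$ has $n_u$ vertices in fiber $u$. It spans at most $\sum_{uv\in\Gamma}n_un_v$ edges.

Call $u$ heavy if $n_u>S/d$. Edges of $\Gamma$ with a non-heavy endpoint contribute at most $S|U|$ to the sum. There are at most $d|U|/S\le\kappa\nu$ heavy vertices. Ordering them as in Step 1 bounds the remaining contribution by $2S|U|$. Finally, $3S\le\eta\log n$ by (7).

**Step 4: condition (C).** Fix $z,z'$ and a set $W$ of at most $\kappa\nu$ base vertices. Following the order from Step 1, choose vectors $g_u\in\mathbb F_p^t$ such that
$$
\langle\alpha_{u,e},g_u\rangle+\langle\alpha_{v,e},g_v\rangle=z'_e-z_e
$$
for all edges $e=uv$ within $W$. This is possible because each new vector is subject to at most two equations, and these are linearly independent.

The map $(u,x,i)\mapsto(u,x+g_u,i)$ is a fiber-preserving isomorphism between the parts of $G_z$ and $G_{z'}$ above $W$. Now let $F$ have at most $k$ vertices, none isolated. For every map $\psi:V(F)\to V(\Gamma)$, take $W$ to be its image. The two graphs then admit equally many embeddings of $F$ that project to $\psi$. Summing over $\psi$ gives (C).

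**Step 5: alignments with one vertex per fiber.** Draw $z,z'$ independently and uniformly. A *configuration* consists of a set $W\subseteq V(\Gamma)$, an injection $\varphi:W\to V(\Gamma)$, and maps $x,y:W\to\mathbb F_p^t$. Its graph has vertex set $W$ and contains the edges $uv\in\Gamma$ for which $\varphi(u)\varphi(v)\in\Gamma$.

Such an edge is *satisfied* if $(u,x_u),(v,x_v)$ obey (9) for $z$, and $(\varphi(u),y_u),(\varphi(v),y_v)$ obey (9) for $z'$. Since $\varphi$ is injective, the edges of a fixed configuration are satisfied independently, each with probability $p^{-2}$. The expected number satisfied is at most $d\nu/(2p^2)$. By Chernoff's bound, at least $3d\nu/p^2$ are satisfied with probability at most $2^{-3d\nu/p^2}\le\exp(-2d\nu/p^2)$.

Consider the configurations whose components all have more than $\kappa\nu$ vertices. Each is specified by a rooted spanning forest, the images of its at most $1/\kappa$ roots, the images of the other vertices, and the maps $x,y$. The image of a non-root must be adjacent to that of its parent. For large $\nu$, the number of these configurations is therefore at most
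$$
(d+2)^\nu\,\nu^{1/\kappa}\,d^\nu\,(pd)^{2\nu}\le d^{6\nu}.
$$
By (7), with probability at least $1-\exp(-\nu)$ all of them have fewer than $3d\nu/p^2$ satisfied edges.

In a general configuration, the components with at most $\kappa\nu$ vertices contain at most $3\nu/2$ edges in total, by (8). On the same event, every configuration therefore has at most $5d\nu/p^2$ satisfied edges.

**Step 6: arbitrary alignments.** Fix $z,z'$ in this event. Suppose that a permutation $\pi$ maps $\Lambda$ edges of $G_z$ to edges of $G_{z'}$. Without decreasing $\Lambda$, we may assume that $\pi$ maps the union of the fibers onto itself.

Choose a uniform vertex $w_u$ in each fiber, and declare each $u$ active with probability $1/4$, all independently. Let $\varphi(u)$ be the base vertex below $\pi(w_u)$. Let $x_u,y_u$ be the $\mathbb F_p^t$-coordinates of $w_u$ and $\pi(w_u)$. Let $W$ consist of the active vertices whose $\varphi$-value is shared with no other active vertex. This defines a configuration.

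Take one of the $\Lambda$ edges, say $ww'$, lying above $uv$. With probability $1/(16S^2)$ we have $w_u=w$, $w_v=w'$, and both $u$ and $v$ active. In that case $\varphi(u)$ and $\varphi(v)$ are adjacent, and hence distinct.

Since $\pi$ is a bijection, $\sum_{u'}\mathbb P(\varphi(u')=f)=1$ for every base vertex $f$. The conditional probability that another active vertex maps to $\varphi(u)$ or $\varphi(v)$ is thus at most $1/2$. If none does, $uv$ is a satisfied edge.

Different edges above the same $uv$ give disjoint events. The expected number of satisfied edges is therefore at least $\Lambda/(32S^2)$. By Step 5,
$$
\Lambda\le160\,S^2d\nu/p^2=320E/p\le\varepsilon E.
$$
Finally, draw $z_1,\dots,z_h$ independently and set $G_i=G_{z_i}$. Property iii holds with probability at least $1-h^2\exp(-\nu)>0$. ∎

### 7.7 Proof of Theorem 4

It suffices to take $\varepsilon<1/3$ and prove the claim with $3\varepsilon$ in place of $\varepsilon$. Apply Proposition 3 with $h=\lceil1/\varepsilon\rceil$. By Proposition 2, there is $c_1>0$ such that
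$$
\mathrm{TV}(P_{G_i},P_{G_j})\le n^{-c_1n/\Delta} \tag{10}
$$
for every admissible $\Delta$. Let $\Delta$ be the largest multiple of $d^2$ not exceeding
$$
\min\Big\{\frac{(2-\varepsilon)\log n}K,\ \frac{c_1n\log n}{2\log m}\Big\}. \tag{11}
$$
It is positive when $n$ is large and $m\le n^{c_1n/(2d^2)}$.

For any $\widehat A$, let $G_i'$ be a relabeling of $G_i$ closest to $\widehat A$. Property iii gives $\|G_i'-G_j'\|^2\ge2(1-\varepsilon)E$ for $i\neq j$. Hence
$$
\frac1h\sum_i\ell(\widehat A,G_i)\ge\frac1{h^2}\sum_{i<j}\|G'_i-G'_j\|^2\ge(1-\varepsilon)^2E.
$$
The loss is at most $N$. Replacing a sample from $P_{G_i}$ by one from $P_{G_1}$ therefore changes an expected loss by at most
$$
Nm\,n^{-c_1n/\Delta}\le Nn^{-c_1n/(2\Delta)}=o(1).
$$
It follows that $R(n,m)\ge(1-\varepsilon)^2(1-o(1))\,n\Delta/2$.

If the first term of (11) is the smaller, this is at least $(1-3\varepsilon)n\log n/K$ for large $n$. Otherwise $\Delta$ is at least half the second term, and the bound is at least $cn^2\log n/\log m$. ∎

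### 7.8 Proof of Corollary 1

For part ii, apply Proposition 3 with $h=2$, with $\varepsilon/4$ in place of $\varepsilon$, and with the largest admissible $\Delta$. The edit distance is at least $2(1-\varepsilon/4)E\ge(2-\varepsilon)n\log n/K$, and (10) bounds the total variation.

For part i, let $\tau=\mathrm{TV}(P_G,P_H)$. Let $M^G_e(y)$ be the posterior mean of $X_e=(\pi G)_e$ given one copy $Y=y$, and define $M_e^H$ likewise. Writing $Y_{-e}$ for the other coordinates, we have under either background
$$
\mathbb P(X_e=1,Y_{-e}=y')=\frac{(1-a)\,\mathbb P(Y_e=1,Y_{-e}=y')-a\,\mathbb P(Y_e=0,Y_{-e}=y')}{b-a}.
$$
Multiplying by $b$ or $1-b$ gives $\mathbb P(X_e=1,Y=y)$. Hence $\sum_y|P_G(y)M_e^G(y)-P_H(y)M_e^H(y)|\le2\tau/(b-a)$, and so
$$
\sum_y\min\{P_G(y),P_H(y)\}\,|M^G_e(y)-M^H_e(y)|\le C\tau.
$$

Couple copies of $G$ and $H$ so that they agree with probability $1-\tau$. Given these copies, draw $X$ and $X'$ independently from the respective posteriors. When the copies agree, the conditional mean of $(X_e-X'_e)^2$ is the sum of the two posterior variances and $(M_e^G-M_e^H)^2$. By (1), each total posterior variance has mean at most $\log n!/K$. Therefore
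$$
\ell(G,H)\le\mathbb E\|X-X'\|^2\le\frac{2\log n!}{K}+CN\tau.
$$
Under the hypothesis of part i, this forces $\tau\ge c\log n/n$. Choose an event whose probabilities under $P_G$ and $P_H$ differ by $\tau$. By Hoeffding's inequality, its frequency among $n^2$ copies identifies the background with error probability $o(1)$. ∎

### 7.9 Proof of Theorem 1

In case i, the monotonicity and asymptotics of $r_m$ give $Nr_m\ge n^{1+\varepsilon/2}$ for large $n$. Apply Theorem 2 with $j=m$ and $\lambda=n^{-\varepsilon/4}$. Both error terms are $o(Nr_m)$.

In case ii, the lower bound follows from Theorem 4. For the upper bound, keep only $\lceil(1+\varepsilon)\log n/I_c\rceil$ copies and apply Theorem 2 with $j=\lceil(1+\varepsilon/2)\log n/I_c\rceil$. Then $Nr_j=o(n)$, and the other term is $O(n\log n)$.

In case iii, Theorem 3 gives $R(n,m)\le(1+o(1))n\log n/K$. Since $n/\log m\to\infty$, Theorem 4 gives $R(n,m)\ge(1-\varepsilon')n\log n/K$ for every fixed $\varepsilon'>0$ and all large $n$. ∎
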